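\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\A{\mathcal A}\def\K{\mathbb K}\def\OO{\mathcal O}\def\LL{\mathcal L}
\def\Diag{\operatorname{Diag}}\def\nn{\mathbf n}\def\mm{\mathbf m}

\begin{document}

\title[Worst-case complexity of the NAL method]{On the Worst-Case Complexity of the Newton Augmented Lagrangian Method for Symmetric Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Newton augmented Lagrangian method of Zhang, Diao, Liu and Dai, with a constant penalty and a geometrically decreasing barrier parameter $\mu$, is known to reach $\mu\le\epsilon$ in $\OO(1/\epsilon)$ Newton steps. We show that the correct exponent is $1/2$. The method takes $\OO(\epsilon^{-1/2})$ steps on every primal-dual strictly feasible problem, and $\Omega(\epsilon^{-1/2}/\ln^{5/2}(1/\epsilon))$ steps on one semidefinite program with two blocks of order two. If $\epsilon$ bounds the KKT residual instead, the count is at most $\exp(\OO(1/\epsilon))$, and for every $\theta<1$ it is $\exp(\Omega(\epsilon^{-\theta}))$ on a fixed problem. On a strictly complementary problem, chosen according to the parameters of the method, every monotone line search with step lengths in $(0,2]$ needs $\Omega(\epsilon^{-1/4}/\ln^5(1/\epsilon))$ Newton steps to reach $\mu\le\epsilon$. These lower bounds hold from almost every starting point. Finally, for every $\theta\in(0,1)$ we give a problem and an initialization for which the Schur complement matrices of the method have condition numbers of order $\mu^{-\theta}$, while the interior-point matrices on the central path have condition number $3/2$.
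\end{abstract}

\maketitle

\section{Introduction}
Let $\K$ be the cone of squares of a Euclidean Jordan algebra of rank $\nu$, equipped with the trace inner product. Symmetric cone programming (SCP) concerns the pair
\[
(\mathrm P)\ \ \min\{\langle c,x\rangle: \A x=b,\ x\in\K\},\qquad
(\mathrm D)\ \ \max\{\langle b,\lambda\rangle: \A^*\lambda+s=c,\ s\in\K\}.
\]
We always assume that $\A$ is onto and that both problems are strictly feasible.

Zhang, Diao, Liu and Dai \cite{ZDLD} smooth the augmented Lagrangian of (D) by a logarithmic barrier with parameter $\mu$, and prove that the result is self-concordant. Their Newton augmented Lagrangian (NAL) method minimizes this function by damped Newton steps, updates the multiplier $x$, and multiplies $\mu$ by a fixed factor $\sigma$. Let $T(\epsilon)$ be the number of steps needed to reach $\mu\le\epsilon$. They prove that $T(\epsilon)=\OO(1/\epsilon)$ \cite[Theorem 5.8]{ZDLD}. They also bound the condition numbers of the Schur complement matrices (SCMs) by $\OO(1/\mu)$ \cite[Theorem 4.5]{ZDLD}, against $\OO(1/\mu^2)$ for interior-point methods (IPMs).

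Better bounds are known for related algorithms. Pougkakiotis and Gondzio \cite{PG} obtain polynomial complexity by letting the proximal weight vanish with $\mu$. Dai, Diao, Liu and Zhang \cite{DDLZ} obtain $\OO(\sqrt\nu\ln(1/\epsilon))$ by applying Newton's method to a saddle function of the primal and dual variables together. Laude \cite{Lau} chooses the proximal steps so that each warm start lies in the region of quadratic convergence. For the classical augmented Lagrangian method, the rates in \cite{Roc,CST} count outer iterations. For a single self-concordant function, path-following improves on the classical bound for damped steps \cite{DN}, and the worst case of one step is studied in \cite{IH}. Global rates for Newton's method under Hessian stability appear in \cite{KSJ}. None of these results determines the complexity of the NAL method.

The present paper examines how far the two bounds of \cite{ZDLD} can be improved. As in the complexity analysis there, the penalty is constant and the arithmetic is exact. We write $T_{\rm KKT}(\epsilon)$ for the number of steps needed to bring the KKT residual below $\epsilon$.
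\begin{itemize}
\item The exponent of $T$ is $1/2$. The unchanged method satisfies $T(\epsilon)=\OO(\epsilon^{-1/2})$ (Theorem~\ref{upper}). One problem with three constraints attains this bound up to a factor $\ln^{5/2}(1/\epsilon)$, for all values of the parameters (Theorem~\ref{short}). The lower bound covers every monotone inner method whose steps stay in the Dikin ellipsoid.
\item $T_{\rm KKT}$ is not polynomial in $1/\epsilon$. It is at most $\exp(\OO(1/\epsilon))$, and $1/\epsilon$ cannot be replaced there by a smaller power (Theorems~\ref{upper} and \ref{short}). Hence the bound of \cite{ZDLD} is not a bound for computing an $\epsilon$-KKT point.
\item No monotone line search with step lengths in $(0,2]$ lowers the worst-case exponent of $T$ below $1/4$. This holds even under strict complementarity and linear convergence of the outer iterates (Theorem~\ref{line}).
\item The comparison with IPMs can be reversed. For each $\theta\in(0,1)$ and a suitable initialization, the NAL matrices have condition numbers of order $\mu^{-\theta}$ on a problem whose central-path SCMs have condition number $3/2$ (Theorem~\ref{cond}).
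\end{itemize}

Several ideas are borrowed. The upper bound uses the talweg argument of Kurdyka \cite{Kur}; see also \cite{BDLM}. The first example uses repeated squaring, a standard source of weak error bounds \cite{Stu}, and we count short steps by a distance as in \cite{NT}. The jamming at a curved boundary in the second example is akin to the failure of affine scaling found by Muramatsu \cite{Mur}.

Section~\ref{prelim} describes the method, and Section~\ref{secupper} proves the upper bounds. Sections~\ref{secshort} and \ref{secline} contain the lower bounds. Section~\ref{seccond} treats the condition numbers, with the proof in the appendix.

\textbf{Notation.} Asymptotic statements refer to large outer indices $k$ or small $\epsilon$. We write $A\lesssim B$ for $A\le CB$, $A\asymp B$ for $A\lesssim B\lesssim A$, and $A\sim B$ for $A/B\to1$. Constants may depend on the problem, the parameters and the run, but not on $k$, $\epsilon$ or the inner index. A quantity is \emph{negligible} if it is $\OO(e^{-\kappa k})$ for some $\kappa>0$. We put $v_\pm=\max\{\pm v,0\}$ and $\phi=-\ln\det$.

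\section{Preliminaries}\label{prelim}

\subsection{The augmented Lagrangian function}
Dividing $c,\lambda,s,\mu$ by the penalty $\rho$ reduces the method to the case $\rho=1$, which we assume. For $\mu>0$ and $v\in\mathbb R$, let
\[
\zeta_\mu(v)=\tfrac12\bigl(v+\sqrt{v^2+4\mu}\bigr),\qquad \psi_\mu(v)=\tfrac12\zeta_\mu(v)^2+\mu\ln\zeta_\mu(v).
\]
With $\zeta=\zeta_\mu(v)$, we have
\begin{equation}\label{zeta}
\psi_\mu'=\zeta,\qquad v=\zeta-\mu/\zeta,\qquad \zeta'=\zeta^2/(\zeta^2+\mu).
\end{equation}
As $\mu\to0$, the difference $\psi_\mu(v)-\frac12v_+^2$ is $\OO(\mu|\ln\mu|)$ on bounded sets. Its first two derivatives are $\OO(\mu)$ on compact sets not containing $0$.

Extend $\zeta_\mu$ and $\psi_\mu$ to the algebra spectrally, and let $\Psi_\mu=\operatorname{tr}\psi_\mu$. Then $\nabla\Psi_\mu=\zeta_\mu$ and $0\prec\nabla^2\Psi_\mu\prec I$. Up to an additive constant, the function minimized at the $k$-th outer iteration of \cite{ZDLD} is
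\[
\eta_k(\lambda)=\Psi_{\mu_k}(u_k(\lambda))-\langle b,\lambda\rangle,\qquad u_k(\lambda)=x^{(k)}-c+\A^*\lambda,\qquad \mu_k=\mu_0\sigma^k .
\]
It attains its minimum, and $\eta_k/\mu_k$ is standard self-concordant \cite[Proposition 5.1, Theorem 3.2]{ZDLD}. We put $h_k=\eta_k-\min\eta_k$.

A computation on eigenvalues gives $\Psi_\mu(u)=\min_s\{\mu\phi(s)+\frac12\|u+s\|^2\}+\nu\mu\ln\mu$ and $\Psi_\mu^*(z)=\frac12\|z\|^2+\mu\phi(z)-\nu\mu$. Therefore
\begin{equation}\label{fenchel}
F_\mu(u,z):=\Psi_\mu(u)+\Psi_\mu^*(z)-\langle u,z\rangle=\min_s\bigl\{\tfrac12\|u+s-z\|^2+E_\mu(s,z)\bigr\},
\end{equation}
where $E_\mu(s,z)=\langle s,z\rangle+\mu(\phi(s)+\phi(z)+\nu\ln\mu-\nu)$. Fenchel's inequality for $\phi$ gives $E_\mu\ge0$. The minimum in \eqref{fenchel} is attained at $s=\zeta_\mu(u)-u$, so
\begin{equation}\label{coco}
F_\mu(u,z)\ge\tfrac12\|\zeta_\mu(u)-z\|^2 .
\end{equation}

\subsection{The NAL method}
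\begin{definition}
Fix $x^{(0)}$, $\lambda^{(0)}$, $\mu_0>0$ and $\sigma\in(0,1)$. A \emph{run} does the following for $k=0,1,\dots$. It moves from $\lambda^{(k)}$ to a point $\lambda^{(k+1)}$ with $h_k(\lambda^{(k+1)})\le\mu_k$, in a finite number $N_k$ of steps, none of which increases $\eta_k$. It then sets
\[
x^{(k+1)}=\zeta_{\mu_k}(u_k(\lambda^{(k+1)})),\qquad s^{(k+1)}=x^{(k+1)}-u_k(\lambda^{(k+1)}).
\]
In a \emph{short-step run}, each step $d$ from a point $\lambda$ satisfies $\nabla^2\eta_k(\lambda)[d,d]\le\mu_k$. In a \emph{line-search run}, each step is $\alpha$ times the Newton direction, with any $\alpha\in(0,2]$.
\end{definition}

Let $\delta$ be the Newton decrement of $\eta_k/\mu_k$. The NAL method takes the damped length $\alpha=1/(1+\delta)$ if $\delta\ge2-\sqrt3$, and $\alpha=1$ otherwise. It stops when $\delta\le1/4$ and, for $k>0$, $\delta\sqrt{\mu_k}\|\lambda\|$ is at most a fixed constant. We use these standard facts \cite[Chapter 5]{Nes}:
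\begin{itemize}
\item a damped step lowers $\eta_k$ by at least $\mu_k(\delta-\ln(1+\delta))\ge\mu_k\delta/10$;
\item a full step with $\delta<2-\sqrt3$ at least halves $\delta$ and does not increase $\eta_k$;
\item $\delta\le1/4$ implies $h_k\le\mu_k$.
\end{itemize}
Thus the NAL method generates both a short-step run and a line-search run. Armijo backtracking from $\alpha=1$ and exact minimization over $\alpha\in[0,2]$ also give line-search runs.

We define $T(\epsilon)=N_0+\dots+N_K$, where $K$ is the first index with $\mu_K\le\epsilon$. The number $T_{\rm KKT}(\epsilon)$ counts the steps up to the first outer iterate whose residual
\[
\max\{\|\A^*\lambda^{(k)}+s^{(k)}-c\|,\ \|\A x^{(k)}-b\|,\ \|x^{(k)}\circ s^{(k)}\|\}
\]
is at most $\epsilon$. This is the residual of \cite[Theorem 4.2]{ZDLD}.

\subsection{The outer iterates}
From now on $\mu=\mu_k$, and $\Delta$ denotes the value of a quantity at iterate $k$ minus its value at iterate $k-1$. The update gives
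\begin{equation}\label{slack}
s^{(k)}=c-\A^*\lambda^{(k)}+\Delta x=\mu_{k-1}(x^{(k)})^{-1}\in\operatorname{int}\K .
\end{equation}
Let $P(x)$ minimize $\langle c,z\rangle+\frac12\|z-x\|^2$ over the feasible set of (P). The map $P$ is firmly nonexpansive, and its fixed points form the solution set $X^*$.

\begin{lemma}\label{outer}
Every run has the following properties.
\begin{enumerate}
\item[(i)] $\|\A x^{(k+1)}-b\|+\|x^{(k+1)}-P(x^{(k)})\|\le C\sqrt{\mu_k}$ for all $k$, where $C$ depends only on $\nu$ and $\|\A\|$. The sequence $x^{(k)}$ converges to a point of $X^*$.
\item[(ii)] $h_k(\lambda^{(k)})\le4(\nu+1)\mu_{k-1}+\|\Delta x\|^2$ for $k\ge1$.
\item[(iii)] The sets $\LL_k=\{\lambda:\eta_k(\lambda)\le\eta_k(\lambda^{(k)})\}$ lie in one ball.
\end{enumerate}
\end{lemma}
\begin{proof}
If $z\in\operatorname{int}\K$ and $\A z=b$, then $F_{\mu_k}(u_k(\lambda),z)-\eta_k(\lambda)$ does not depend on $\lambda$. Hence $h_k(\lambda)\le F_{\mu_k}(u_k(\lambda),z)$. Equality holds for the multiplier $z=z_k$ produced by the exact minimizer of $\eta_k$.

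(i) By \eqref{coco}, $\|x^{(k+1)}-z_k\|\le\sqrt{2\mu_k}$. Put $z'=P(x^{(k)})$, and let $s'\in\K$ be its complementary slack. Subtracting the optimality conditions of $z_k$ and $z'$ gives
\[
\|z_k-z'\|^2=\langle z_k-z',\mu_kz_k^{-1}-s'\rangle\le\nu\mu_k .
\]
This proves the estimate. Proximal iterations with summable errors converge to a solution when one exists \cite[Theorem 1]{Roc}.

(ii) We have
\[
E_{\sigma\mu}+(1-\sigma)E_{2\mu}-(2-\sigma)E_\mu=\nu\mu\bigl(\sigma\ln\sigma+2(1-\sigma)\ln2\bigr)\le2\nu\mu .
\]
Thus $F_{\sigma\mu}\le2F_\mu+2\nu\mu$ for every $\mu>0$. With $u=u_{k-1}(\lambda^{(k)})$, formula \eqref{fenchel} yields
\[
h_k(\lambda^{(k)})\le F_{\mu_k}(u+\Delta x,z_{k-1})\le2F_{\mu_k}(u,z_{k-1})+\|\Delta x\|^2 .
\]
The claim follows because $F_{\mu_{k-1}}(u,z_{k-1})=h_{k-1}(\lambda^{(k)})\le\mu_{k-1}$.

(iii) Choose a feasible $\hat x$ and $r>0$ such that the closed ball of radius $r$ about $\hat x$ lies in $\operatorname{int}\K$. Fenchel's inequality at $\hat x+ru/\|u\|$ gives $\Psi_{\mu_k}(u)\ge\langle u,\hat x\rangle+r\|u\|-C$. Hence $\eta_k(\lambda)\ge r\|u_k(\lambda)\|-C'$. On the other hand, $\eta_k(\lambda^{(k)})\le\eta_k(0)+h_k(\lambda^{(k)})$ is bounded above by (i) and (ii). Since $\A^*$ is injective, (iii) follows.
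\end{proof}

Our examples use blocks $X=\left(\begin{smallmatrix}Y&p\\p&\tau\end{smallmatrix}\right)\succeq0$, so they are also second-order cone programs. Consider such a block of $x^{(k)}$, and let $a=s_{11}>0$ be the first entry of the matching block of $s^{(k)}$. By \eqref{slack},
\begin{equation}\label{block}
s_{12}=-\frac{ap}{\tau},\qquad s_{22}=\frac{ap^2}{\tau^2}+\frac{\mu_{k-1}}\tau,\qquad Y=\frac{p^2}\tau+\frac{\mu_{k-1}}a .
\end{equation}
If the matching block of $c-\A^*\lambda$ is diagonal, then $s_{12}=\Delta p$, and so
\begin{equation}\label{mult}
p^{(k)}=p^{(k-1)}/(1+a/\tau).
\end{equation}
This identity is exact even though the subproblems are solved inexactly. In particular, a nonzero $p$ stays nonzero.

\section{Complexity analysis}\label{secupper}
The analysis in \cite{ZDLD} credits each damped step with a decrease of order $\mu$. Since the Hessian is bounded, the decrease is also at least of order $\sqrt\mu\,\|\nabla\eta_k\|$. The next lemma turns this into a step count.

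\begin{lemma}\label{talweg}
For $r>0$, let $\chi_k(r)=\min\{\|\nabla\eta_k(\lambda)\|:h_k(\lambda)=r\}$. Then $\chi_k$ is nondecreasing, and in every run
\[
\sup_k\int_0^{h_k(\lambda^{(k)})}\frac{dr}{\chi_k(r)}<\infty .
\]
\end{lemma}
\begin{proof}
The gradient flow of $\eta_k$ descends from level $r$ through all lower positive levels. By convexity, $\|\nabla\eta_k\|$ does not increase along it. This proves monotonicity.

As a function of $(x,\mu,\lambda)$, the augmented Lagrangian is definable in the real exponential field, which is o-minimal \cite{Wil}. By definable choice, the minimum defining $\chi$ is attained at a definable point $\lambda(x,\mu,r)$. By the uniform monotonicity theorem, there is a number $M$ such that, for every $(x,\mu)$, removing at most $M$ points from $(0,\infty)$ leaves intervals on which every coordinate of $r\mapsto\lambda(x,\mu,r)$ is $C^1$ and monotone. For these two facts, see \cite[Chapters 3, 6, 7]{vdD}.

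Differentiating $h_k(\lambda(r))=r$ gives $1/\chi_k(r)\le\|\lambda'(r)\|$. For $r\le h_k(\lambda^{(k)})$, the curve lies in the ball of Lemma~\ref{outer}(iii). The total length of its monotone pieces is therefore bounded independently of $k$.
\end{proof}

\begin{theorem}\label{upper}
The NAL method satisfies
\begin{equation}\label{Nk}
N_k\lesssim\min\bigl\{1+\|x^{(k)}-x^{(k-1)}\|^2/\mu_k,\ \ \mu_k^{-1/2}\bigr\}.
\end{equation}
Consequently, $T(\epsilon)=\OO(\epsilon^{-1/2})$ and $T_{\rm KKT}(\epsilon)\le\exp(\OO(1/\epsilon))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{outer}(iii), the stopping test reduces to $\delta\le1/4$ for large $k$. Then at most one step of each subproblem is a full step. Each damped step lowers $h_k$ by $\gtrsim\mu$, so Lemma~\ref{outer}(ii) gives the first bound in \eqref{Nk}.

Since $\nabla^2\eta_k\preceq\A\A^*$, we have $\delta\ge\|\nabla\eta_k\|/(\|\A\|\sqrt\mu)$. A damped step from level $r_1$ to level $r_2$ therefore satisfies
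\[
\int_{r_2}^{r_1}\frac{dr}{\chi_k(r)}\ge\frac{r_1-r_2}{\chi_k(r_1)}\ge\frac{\sqrt\mu}{10\|\A\|}.
\]
Lemma~\ref{talweg} gives the second bound. Summing a geometric series bounds $T$.

Exact proximal iterates satisfy $\|P^{j+1}(x)-P^j(x)\|\lesssim\operatorname{dist}(x,X^*)/j$ \cite{Gul}. For $j=\lfloor k/2\rfloor$, Lemma~\ref{outer}(i) shows that $x^{(k)}-P^j(x^{(k-j)})$ is negligible. Hence $\|\Delta x\|\lesssim1/k$. By \eqref{slack} and Lemma~\ref{outer}(i), the KKT residual is $\OO(1/k)$. The first $k$ subproblems take $\OO(\sigma^{-k/2})$ steps, which proves the last claim.
\end{proof}

\begin{remark}\label{threshold}
Suppose that $\|\Delta x\|\lesssim q^k$. If $q\le\sqrt\sigma$, then \eqref{Nk} gives $T(\epsilon)=\OO(\ln(1/\epsilon))$. If $q^2=\sigma^{1-\theta}$ with $\theta>0$, it gives $T(\epsilon)=\OO(\epsilon^{-\theta})$. Theorem~\ref{line} will show that the threshold $q=\sqrt\sigma$ is sharp.
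\end{remark}

\section{A lower bound for short steps}\label{secshort}
Fix an integer $M\ge2$ and $\gamma>0$, and put $n=2^M$. Consider
\begin{equation}\label{chain}
\min\ \gamma Y_M\quad\text{s.t.}\quad X_i=\begin{pmatrix}Y_i&p_i\\p_i&\tau_i\end{pmatrix}\succeq0,\ \ \tau_i=1\ \ (i\le M),\quad p_{i+1}=Y_i\ \ (i<M).
\end{equation}
This is a conic form of $\min\gamma p_1^n$. Its only solution has all $X_i=\Diag(0,1)$. The blocks of $c-\A^*\lambda$ are
\[
\begin{pmatrix}y_i&-y_{i-1}/2\\-y_{i-1}/2&t_i\end{pmatrix},\qquad y_0=0,\quad y_M=\gamma,
\]
where $\lambda=(t_1,\dots,t_M,y_1,\dots,y_{M-1})$. Thus $\A^*$ is injective. Strictly feasible points are given by $Y_i=p_i^2+1$ in the primal, and by positive $y_i$ with large $t_i$ in the dual. Normalizing the penalty only changes $\gamma$, so one problem serves for every $\rho$.

\begin{lemma}\label{chainlemma}
In every run on \eqref{chain} with $p_1^{(0)}\ne0$,
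\[
|\Delta p_1|\asymp k^{-\frac{n-1}{n-2}},\qquad |\Delta p_M|\gtrsim k^{-2},\qquad \|\Delta X_M\|\lesssim|\Delta p_M|,\qquad p_M^{(k+1)}-p_M^{(k)}\sim\Delta p_M .
\]
\end{lemma}
\begin{proof}
By symmetry, assume $p_1>0$. Write $A\simeq B$ for $|A-B|\lesssim\sqrt\mu$. By Lemma~\ref{outer}, $\tau_i\simeq1$, $Y_i\simeq p_{i+1}$, $p_i\to0$, and the numbers $a_i=y_i+\Delta Y_i$ are bounded. The off-diagonal entries in \eqref{slack} and \eqref{block} give
\begin{equation}\label{arec}
a_{i-1}\simeq2a_ip_i+3\Delta p_i\quad(2\le i\le M),\qquad a_M=\gamma+\Delta Y_M .
\end{equation}
In particular $a_1\to0$, so $p_1=e^{-o(k)}$ by \eqref{mult}. By \eqref{block}, $p_{i+1}\ge p_i^2-C\sqrt\mu$. Hence every $p_i$ is positive and equal to $e^{-o(k)}$ for large $k$. We also have
\begin{equation}\label{slow}
p_j^{(k-1)}\le(1+a_j)p_j^{(k)}+C\sqrt\mu .
\end{equation}
This follows from \eqref{mult} for $j=1$, and from \eqref{arec} and $a_{j-1}>0$ for $j\ge2$. Since $p_j\to0$, taking logarithms in \eqref{slow} shows that $\sum_ka_j^{(k)}=\infty$.

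Call block $j$ \emph{tight} at $k$ if $a_j^{(k)}\ge\sqrt{\mu_k}$. In that case $Y_j\simeq p_j^2$ by \eqref{block}. Each block is tight infinitely often, because $\sum_k\sqrt{\mu_k}<\infty$. We show by downward induction that each block is tight for all large $k$. This is clear for block $M$. Suppose that it holds for all blocks after $j$. Then $\Delta Y_M$ and $\Delta p_i$ with $i>j$ are $\OO(|\Delta p_{j+1}|+\sqrt\mu)$, and \eqref{arec} gives
\begin{equation}\label{aj}
a_j=\gamma2^{M-j}p_{j+1}\cdots p_M+(3+o(1))\Delta p_{j+1}+\OO(\sqrt\mu).
\end{equation}
If block $j$ is tight at $k-1$, then by \eqref{slow},
\[
-\Delta p_{j+1}\le(p_j^{(k-1)})^2-(p_j^{(k)})^2+C\sqrt\mu\lesssim p_j^2a_j+\sqrt\mu .
\]
Substituting in \eqref{aj} gives $(1+o(1))a_j\ge e^{-o(k)}-C\sqrt\mu$. So block $j$ is tight at $k$ once $k$ exceeds a fixed index. This completes the induction.

We now have $p_i\simeq p_1^{2^{i-1}}$, $Y_M\simeq p_M^2$ and $|\Delta p_2|\lesssim p_1^2a_1+\sqrt\mu$. Hence \eqref{aj} gives $a_1\sim\frac12\gamma np_1^{n-2}$. By \eqref{mult}, $\Delta(p_1^{2-n})\to\frac12\gamma n(n-2)$. Therefore $p_1^{n-2}\asymp1/k$ and $a_1\sim1/((n-2)k)$. Finally,
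\[
\Delta p_1\sim-a_1p_1,\qquad \Delta p_M\sim-\tfrac n2a_1p_1^{n/2}.
\]
All four claims follow, since $n/2\le n-2$.
\end{proof}

\begin{theorem}\label{short}
For all $\mu_0>0$ and $\sigma\in(0,1)$, every short-step run on \eqref{chain} with $p_1^{(0)}\ne0$ satisfies
\[
T(\epsilon)\gtrsim\frac{\epsilon^{-1/2}}{\ln^{5/2}(1/\epsilon)},\qquad \ln T_{\rm KKT}(\epsilon)\gtrsim\epsilon^{-\frac{n-2}{n-1}} .
\]
In particular, these bounds hold for the NAL method.
\end{theorem}
\begin{proof}
We follow the trial multiplier $z(\lambda)=\zeta_\mu(u_k(\lambda))$ during subproblem $k$. By \eqref{slack}, $u_k(\lambda^{(k)})=x^{(k)}-s^{(k)}+\Delta x$, while $\zeta_{\mu_{k-1}}(x^{(k)}-s^{(k)})=x^{(k)}$.

The last block of $x^{(k)}-s^{(k)}$ tends to $\Diag(-\gamma,1)$. Near this matrix, $\zeta_\mu$ differs by $\OO(\mu)$ from the projection onto the cone, which is smooth there. The derivative of the projection at $\Diag(-\gamma,1)$ multiplies the off-diagonal entry by $1/(1+\gamma)$. By Lemma~\ref{chainlemma}, the off-diagonal entries in the last blocks of $z(\lambda^{(k)})$ and $z(\lambda^{(k+1)})=x^{(k+1)}$ are thus
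\[
p_M+\Bigl(\frac1{1+\gamma}+o(1)\Bigr)\Delta p_M\qquad\text{and}\qquad p_M+(1+o(1))\Delta p_M .
\]
Hence $\|z(\lambda^{(k+1)})-z(\lambda^{(k)})\|\gtrsim k^{-2}$.

Consider a short step $d$ from $\lambda$. Self-concordance gives $\nabla^2\eta_k(\lambda+rd)[d,d]\le\mu/(1-r)^2$ for $0\le r<1$. The same quantity is $\OO(1)$ by Lemma~\ref{outer}(iii). Since $F_\mu(u_k(\lambda+d),z(\lambda))$ is the Bregman distance of $\eta_k$ between the two points, \eqref{coco} yields
\[
\tfrac12\|z(\lambda+d)-z(\lambda)\|^2\le\int_0^1(1-r)\min\Bigl\{C,\frac\mu{(1-r)^2}\Bigr\}dr\lesssim k\mu .
\]
It follows that $N_k\gtrsim k^{-5/2}\mu_k^{-1/2}$, which is the first bound.

By \eqref{slack}, the KKT residual is positive for every $k$ and at least $|\Delta p_1|$. For small $\epsilon$, the first index at which it is at most $\epsilon$ therefore satisfies $k\gtrsim\epsilon^{-(n-2)/(n-1)}$. The estimate for $N_{k-1}$ gives the second bound.
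\end{proof}

\section{A lower bound for line searches}\label{secline}
The previous argument uses the shortness of the steps. In the next example the Newton directions themselves are the obstacle. The dual solution set is a disc, and the minimizers of consecutive subproblems drift along its boundary. There, the Newton direction points inward only at a very small angle.

Fix $\sigma\in(0,1)$ and $\theta\in(0,1/4]$. Define $q$ and $R>0$ by $q^2=\sigma^{1-\theta}$ and $q=1/(1+3R)$. Let $\bar y=(2R,3R)$, and let $\mathbb D$ be the disc of radius $R$ about $\bar y$. For $w\in\mathbb R^2$, the matrix $Z(w)=\left(\begin{smallmatrix}w_1&w_2\\w_2&-w_1\end{smallmatrix}\right)$ has eigenvalues $\pm\|w\|$. We take (D) to be
\begin{equation}\label{disc}
\max\ -t_1-t_2\quad\text{s.t.}\quad\Diag(y_i,t_i)\succeq0\ \ (i=1,2),\qquad RI-Z(y-\bar y)\succeq0,
\end{equation}
with $\lambda=(t,y)\in\mathbb R^4$. The primal blocks are $X_1,X_2$, written as before, and $X_3=\xi I+Z(w)$. Problem (P) minimizes $2R\xi+2\langle\bar y,w\rangle$ subject to $\tau_i=1$ and $Y_i=2w_i$. Both problems are strictly feasible. The only primal solution is $X_1=X_2=\Diag(0,1)$, $X_3=0$, and it is strictly complementary to $\lambda=(0,\bar y)$.

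Throughout this section we consider a run with $p_1^{(0)}p_2^{(0)}\ne0$. Using the entries of $x^{(k)}$, put
\[
\beta=p_1^2+p_2^2,\qquad\omega_i=p_i^2/\beta,\qquad\tilde t_i=t_i+1-\tau_i .
\]
We use polar coordinates $y=\bar y-w+r\nn$, with $\nn=(\cos\varphi,\sin\varphi)$ and $\mm=(-\sin\varphi,\cos\varphi)$. The larger eigenvalue of the third block of $u_k(\lambda)$ is $v=r+\xi-R$. Let $\mathcal B=\{\lambda:\|t\|\le1/2,\ \|y-\bar y\|\le3R/2\}$.

\begin{lemma}\label{normal}
The quantities $\beta$ and $\mu/\beta$ are negligible, $\operatorname{dist}(y^{(k)},\mathbb D)\to0$, and
\begin{equation}\label{small}
|\tau_i-1|+Y_i+\|X_3\|+\|t^{(k)}\|\lesssim\beta+\sqrt\mu .
\end{equation}
On $\mathcal B$, after subtracting a constant from $\eta_k$,
\begin{equation}\label{nf}
\eta_k=\tfrac12\|\tilde t\|^2+\psi_\mu(v)+\beta G,\qquad G=\sum_{i=1}^2\frac{\omega_i(1-t_i)}{1-t_i+y_i}+\mathcal E .
\end{equation}
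Here $\mathcal E$ is negligible, and so are its first two derivatives where $r\ge R/2$.
\end{lemma}
\begin{proof}
Since $s^{(k)}\in\K$ and $\Delta x\to0$, \eqref{slack} gives $\operatorname{dist}(y^{(k)},\mathbb D)\to0$. Thus $a_i=y_i^{(k)}+\Delta Y_i\ge R-o(1)$ and $a_1\le3R+o(1)$. By \eqref{mult}, $\beta$ is negligible and $\beta\ge q^{2k}e^{-o(k)}$. As $q^2>\sigma$, the ratio $\mu/\beta$ is negligible.

The bounds on $\tau_i$, $Y_i$, $w$ and $t^{(k)}$ follow from \eqref{block} and Lemma~\ref{outer}(i). The third block of $s^{(k)}$ has trace $2R+o(1)$, so $0<\xi-\|w\|\lesssim\mu$. This proves \eqref{small}.

On $\mathcal B$, the numbers $A=\tau_i-t_i$ and $B=y_i-Y_i$ are positive and bounded away from zero. The $i$-th block of $u_k(\lambda)$ has one eigenvalue near $-B$. The other is $A+p_i^2/(A+B)+\OO(p_i^4)$ and is analytic in $(A,B,p_i^2)$. Together with the term $t_i$ of $-\langle b,\lambda\rangle$, this block contributes
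\[
t_i+\tfrac12A^2+p_i^2A/(A+B)+\OO(p_i^4+k\mu),
\]
where the remainder is bounded together with two derivatives. Moreover, $t_i+\frac12A^2-\frac12\tilde t_i^2$ is constant. The smaller eigenvalue $\xi-R-r$ of the third block contributes $\OO(k\mu)$, together with two derivatives where $r\ge R/2$. Now \eqref{small} gives \eqref{nf}.
\end{proof}

Let $g(y)=\sum_i\omega_i/(1+y_i)$ and $y(\varphi)=\bar y+R\nn$. Both partial derivatives of $g$ are negative. Its minimizer over $\mathbb D$ is therefore a point $y(\varphi_k)$ with $0<\varphi_k<\pi/2$, at which $-\nabla g$ is parallel to $\nn$. By convexity, for $y\in\mathbb D$,
\begin{equation}\label{growth}
g(y)-g(y(\varphi_k))\ge\frac{\|\nabla g(y(\varphi_k))\|}{2R}\bigl(\|y-y(\varphi_k)\|^2+R^2-\|y-\bar y\|^2\bigr).
\end{equation}
Suppose that $\lambda\in\mathcal B$ satisfies $\eta_k(\lambda)/\beta\le g(y(\varphi_k))+\varepsilon$ with $0\le\varepsilon\le1$. Then \eqref{nf} gives $\|\tilde t\|^2+v_+^2\lesssim\beta$. Hence $t$ and $\operatorname{dist}(y,\mathbb D)$ are negligible, and \eqref{nf} and \eqref{growth} give
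\begin{equation}\label{locate}
\|y-y(\varphi_k)\|^2+|v|\lesssim\varepsilon+\text{(negligible)}.
\end{equation}

\begin{lemma}\label{drift}
The difference $y^{(k+1)}-y(\varphi_k)$ is negligible, and
\[
\varphi_k\asymp\omega_2\asymp k^{-1},\qquad\ell:=\varphi_{k-1}-\varphi_k\asymp k^{-2},\qquad\beta\asymp q^{2k}\asymp\mu^{1-\theta}.
\]
\end{lemma}
\begin{proof}
At the point with $\tilde t=0$ and $y=y(\varphi_k)$, we have $|v|\lesssim\beta+\sqrt\mu$. So $\eta_k/\beta-g(y(\varphi_k))$ is negligible there. Since $h_k(\lambda^{(k+1)})\le\mu$, we may apply \eqref{locate} to $\lambda^{(k+1)}$ with a negligible $\varepsilon$. This proves the first claim.

Optimality of $y(\varphi_k)$ means that
\[
H(\varphi_k)\tan\varphi_k=\frac{\omega_2}{\omega_1},\qquad H(\varphi)=\Bigl(\frac{1+3R+R\sin\varphi}{1+2R+R\cos\varphi}\Bigr)^2 .
\]
By \eqref{mult} and the first claim, the next outer iteration divides $\omega_2/\omega_1$ by $H(\varphi_k)$, up to a negligible relative error. Hence
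\[
\cot\varphi_k=H(\varphi_k)\cot\varphi_{k-1}\,(1+\varepsilon_k)
\]
with $\varepsilon_k$ negligible. The function $H$ increases on $[0,\pi/2]$, with $H(0)=1$ and $H'(0)=2Rq$. If $\sum_k\ln H(\varphi_k)$ diverges, then $\cot\varphi_k\to\infty$. If it converges, then $H(\varphi_k)\to1$. In both cases $\varphi_k\to0$. It follows that $\cot\varphi_k=e^{o(k)}$, and then that $\cot\varphi_k-\cot\varphi_{k-1}\to2Rq$. This gives the estimates of $\varphi_k$, $\omega_2$ and $\ell$. Finally, $a_1/\tau_1=3R+\OO(k^{-2})$, so $|p_1|\asymp q^k$ by \eqref{mult}.
\end{proof}

Put $\Lambda=\mu/\beta\asymp\mu^\theta$. The restriction $\theta\le1/4$ gives $\beta\lesssim\mu^{3/4}$, and therefore
\begin{equation}\label{scales}
\beta/\sqrt\mu\lesssim\Lambda,\qquad k\beta+\beta^{2/3}+\beta/\Lambda\lesssim\sqrt\mu\lesssim\Lambda^2 .
\end{equation}
Below, the subscripts $t$, $\nn$, $\mm$ denote components of vectors. For $G$, they denote components of $\nabla G$.

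\begin{lemma}\label{level}
On $\LL_k$ we have $\|\tilde t\|^2+v_+^2\lesssim\beta$ and $\|y-y(\varphi_k)\|\lesssim\ell$. On the same set,
\[
\|\nabla G\|+\|\nabla^2G\|\lesssim1,\qquad\lambda_{\min}(\nabla^2_{yy}G)\gtrsim1/k,\qquad-G_\nn\gtrsim1,\qquad|G_\mm|\lesssim\ell,
\]
and $G_\mm\gtrsim\ell$ where $\varphi\ge\varphi_k+\ell/2$. At the starting point $\lambda^{(k)}$, we have $\|\tilde t\|\lesssim\sqrt\mu$ and $|v|\lesssim k\Lambda$.
\end{lemma}
\begin{proof}
By \eqref{slack}, $RI-Z(y^{(k)}-\bar y)\succeq-\Delta X_3$. Hence \eqref{small} and \eqref{scales} give $\|\tilde t\|+v_+\lesssim\sqrt\mu$ at $\lambda^{(k)}$. By Lemma~\ref{drift}, $\eta_k(\lambda^{(k)})/\beta$ equals $g(y(\varphi_{k-1}))$ up to a negligible term. It is therefore at most $g(y(\varphi_k))+C\ell^2$. Now \eqref{locate} gives $\|y-y(\varphi_k)\|^2+|v|\lesssim\ell^2$ on $\LL_k\cap\mathcal B$. This set lies in the interior of $\mathcal B$, so $\LL_k\subset\mathcal B$ by convexity.

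On $\LL_k$, the first two $y$-derivatives of $G$ and $g$ differ negligibly, and $\|y-y(\varphi)\|\lesssim\ell^2$. The displayed bounds follow from $\omega_2\asymp1/k$ and the optimality of $y(\varphi_k)$. The function $\varphi\mapsto g(y(\varphi))$ is stationary at $\varphi_k$. Near that point its second derivative is $R^2\nabla^2g[\mm,\mm]-R\langle\nabla g,\nn\rangle\gtrsim1$. This gives the lower bound on $G_\mm$.

Suppose that $v<0$ at the final point $\lambda^{(k+1)}$. Moving $y$ radially until $v=0$ lowers $\beta G$ by $\gtrsim\beta|v|$ and raises $\psi_\mu(v)$ by $\OO(k\mu)$. Since $h_k(\lambda^{(k+1)})\le\mu$, we obtain $v_-\lesssim k\Lambda$. Passing to the next subproblem changes $v$ by $\OO(\sqrt\mu)$, by \eqref{small}. This proves the last claim.
\end{proof}

We next describe the Newton direction $d$. Write $\zeta=\zeta_\mu(v)$ and $f=\nabla G+\nabla^2G\,d$. By \eqref{nf}, the Newton equation reads
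\begin{equation}\label{newton}
d_t=-\tilde t-\beta f_t,\qquad\zeta'd_\nn=-\zeta-\beta f_\nn,\qquad(\zeta/r)\,d_\mm=-\beta f_\mm .
\end{equation}

\begin{lemma}\label{direction}
On $\LL_k$ we have $\|f\|\lesssim k$. If in addition $\|\tilde t\|\lesssim\sqrt\mu$, $v<0$ and $\varphi\ge\varphi_k+\ell/2$, then
\[
(d_\nn)_-\lesssim k^2\Lambda\,|d_\mm| .
\]
\end{lemma}
\begin{proof}
Multiplying \eqref{newton} by $d$ gives
\[
\|d_t\|^2+\zeta'd_\nn^2+\beta\nabla^2G[d,d]\le-\langle\tilde t,d_t\rangle-\zeta d_\nn-\beta\langle\nabla G,d\rangle .
\]
Lemma~\ref{level} gives $\nabla^2G[d,d]\ge\|d_y\|^2/(Ck)-Ck\|d_t\|^2$. By \eqref{zeta}, $-\zeta d_\nn\le\zeta'd_\nn^2+(\zeta^2+\mu)/4$. Absorbing the terms in $d_t$ on the left, we obtain
\begin{equation}\label{dbound}
\frac{\|d\|^2}{Ck}\le C\,\frac{\|\tilde t\|^2+\zeta^2+\mu}\beta-G_\nn d_\nn-G_\mm d_\mm .
\end{equation}
The first term on the right is $\OO(1)$ on $\LL_k$. Thus $\|d\|\lesssim k$ and $\|f\|\lesssim k$.

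For the second claim, assume $d_\nn<0$. Since $v<0$, we have $\zeta^2<\mu$. The first term on the right of \eqref{dbound} is now negligible, and the second is negative. Hence $\|d\|\lesssim k\ell\to0$, and so $-f_\nn\gtrsim1$. The radial equation in \eqref{newton} then gives
\[
\zeta\gtrsim\beta,\qquad|d_\nn|\le\zeta/\zeta'\le2\mu/\zeta\lesssim\Lambda .
\]
In particular, $d_\nn$ and $d_t$ are negligible. The tangential equation gives
\[
\beta\ell\lesssim\beta G_\mm\lesssim(\zeta+\beta)|d_\mm|+\beta(|d_\nn|+\|d_t\|).
\]
Therefore $|d_\mm|\gtrsim\beta\ell/\zeta$, and $|d_\nn|/|d_\mm|\lesssim\mu/(\beta\ell)\asymp k^2\Lambda$.
\end{proof}

\begin{theorem}\label{line}
Let $\sigma\in(0,1)$ and $\theta\in(0,1/4]$. For every $\mu_0>0$, every line-search run on \eqref{disc} with reduction factor $\sigma$ and $p_1^{(0)}p_2^{(0)}\ne0$ satisfies
\[
\operatorname{dist}(x^{(k)},X^*)\asymp q^k,\qquad T(\epsilon)\gtrsim\epsilon^{-\theta}/\ln^5(1/\epsilon).
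\]
From the same starting points, the NAL method has $T(\epsilon)=\OO(\epsilon^{-\theta})$.
\end{theorem}
\begin{proof}
The rate follows from \eqref{small} and Lemma~\ref{drift}. The upper bound then follows from Remark~\ref{threshold}. It remains to prove $N_k\gtrsim k^{-5}/\Lambda$.

Up to negligible terms, subproblem $k$ starts at the angle $\varphi_k+\ell$ and ends at $\varphi_k$. Let $J\le N_k$ be the number of steps until $\varphi<\varphi_k+\ell/2$ for the first time. We may assume $J\le1/(k\Lambda)$.

Mark values after a step by a superscript $+$. By \eqref{newton}, $\tilde t^+=(1-\alpha)\tilde t-\alpha\beta f_t$. As $\alpha\le2$, each step increases $\|\tilde t\|$ by $\OO(k\beta)$ at most. By \eqref{scales}, $\|\tilde t\|\lesssim\sqrt\mu$ throughout the $J$ steps.

Let $\iota=\alpha d_\nn$ and $\varrho=\alpha|d_\mm|$ be the radial and tangential displacements of one step. Both endpoints lie in $\LL_k$, and $(r^+)^2=(r+\iota)^2+\varrho^2$. Hence, for a constant $\kappa>0$,
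\begin{equation}\label{geom}
\kappa\varrho^2\le v^+-v-\iota\le C\varrho^2,\qquad|\varphi^+-\varphi|\lesssim\varrho .
\end{equation}
We claim that each of the $J$ steps satisfies
\begin{equation}\label{amort}
\tfrac\kappa2\varrho^2+|v^+|-|v|\lesssim k^4\Lambda^2 .
\end{equation}

Suppose first that $v\ge0$. Then $\zeta\ge\sqrt\mu$ and $\zeta'\ge1/2$. By \eqref{newton} and \eqref{scales}, $\varrho\lesssim k\beta/\sqrt\mu\lesssim k\Lambda$. Since $\zeta/\zeta'=v+2\mu/\zeta$, we also have $d_\nn=-v+\OO(\sqrt\mu)$. Thus $|v^+|\le|1-\alpha|v+C\sqrt\mu+C\varrho^2$, which gives \eqref{amort}.

Suppose next that $v<0$. The step does not increase $\eta_k$, so \eqref{nf} yields
\[
(v^+)_+^2\lesssim k\mu+\beta(|\iota|+\varrho).
\]
Take square roots and apply Young's inequality to $\sqrt{\beta|\iota|}$ and $\sqrt{\beta\varrho}$. With \eqref{scales}, this gives
\[
2(v^+)_+\le|\iota|+\tfrac\kappa4\varrho^2+C\sqrt{k\mu}.
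\]
Since $|v^+|-|v|=2(v^+)_+-(v^+-v)$, we conclude from \eqref{geom} that
\[
|v^+|-|v|\le2\iota_--\tfrac{3\kappa}4\varrho^2+C\sqrt{k\mu}.
\]
By Lemma~\ref{direction}, $2\iota_-\le Ck^2\Lambda\varrho\le\frac\kappa4\varrho^2+C'k^4\Lambda^2$. This proves \eqref{amort}.

Sum \eqref{amort} over the $J$ steps, using $|v|\lesssim k\Lambda$ at the start. We obtain $\sum\varrho^2\lesssim k\Lambda+Jk^4\Lambda^2$. On the other hand, \eqref{geom} gives $\sum\varrho\gtrsim\ell\asymp k^{-2}$. By the Cauchy--Schwarz inequality,
\[
k^{-4}\lesssim J\sum\varrho^2\lesssim k(J\Lambda)+k^4(J\Lambda)^2 .
\]
Hence $J\Lambda\gtrsim k^{-5}$, as required.
\end{proof}

\section{Condition numbers}\label{seccond}
The SCM of the NAL method is $\nabla^2\eta_k$. On the central path, the primal, dual and Nesterov--Todd SCMs of an IPM are all multiples of $\A\nabla^2\phi(s)\A^*$. As in \cite{ZDLD}, we compare these matrices without preconditioning.

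\begin{theorem}\label{cond}
Let $\sigma,\theta\in(0,1)$. There are a strictly feasible, strictly complementary pair over $\mathbb S^2_+\times\mathbb R^2_+$ and a starting point with the following properties.
\begin{enumerate}
\item[(i)] $\operatorname{Cond}(\A\nabla^2\phi(s)\A^*)=3/2$ on the whole central path.
\item[(ii)] For all sufficiently small $\mu_0$, the NAL method with reduction factor $\sigma$ satisfies $\operatorname{Cond}(\nabla^2\eta_k(\lambda^{(k+1)}))\asymp\mu_k^{-\theta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The NAL iterates in this example converge to an endpoint of the primal solution segment, where strict complementarity is lost. The central path converges to a point inside that segment.

\section{Conclusion}
The bound $\OO(1/\epsilon)$ for the NAL method improves to $\OO(\epsilon^{-1/2})$, and only logarithmic factors remain to be gained. Measured by the KKT residual, the worst case is exponential in a power of $1/\epsilon$. The exponent in the bound $\OO(1/\mu)$ on the condition numbers cannot be lowered, even on problems whose central-path SCMs are uniformly well conditioned. For the best monotone line search with step lengths in $(0,2]$, we have only placed the worst-case exponent of $T$ between $1/4$ and $1/2$. Our lower bounds do not cover nonmonotone inner methods, vanishing penalties $\rho$, or adaptive choices of $\mu$.

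\appendix
\section{Proof of Theorem~\ref{cond}}\label{app}
Define $q$ and $\gamma>0$ by $q^4=\sigma^{1-\theta}$ and $q=1/(1+\gamma)$. Consider
\[
\min\ \gamma Y\quad\text{s.t.}\quad\tau+w_1+w_2=1,\quad w_1-w_2=0,\quad\begin{pmatrix}Y&p\\p&\tau\end{pmatrix}\succeq0,\quad w_1,w_2\ge0 .
\]
The dual maximizes $-t$, with slack $(\Diag(\gamma,t),\,t+y,\,t-y)$. Both problems are strictly feasible. The point $(\Diag(0,\frac12),\frac14,\frac14)$ is strictly complementary to $t=y=0$. On the central path $y=0$, and there the Hessian of the dual barrier is $t^{-2}\Diag(3,2)$. This proves (i).

For (ii), start from $\lambda^{(0)}=0$, $Y=w_1=w_2=0$, $\tau=1$ and $p=p_0$. Here $p_0>0$ is small and $\mu_0\le p_0^5$. By induction, each $\eta_k$ is even in $y$, the Newton iterates keep $y=0$, and $w_1=w_2=:w$.

We first show that $w^{(k)}\le\sqrt{\mu_k}$ for all $k$. In this step the constants depend only on $\gamma$ and $\sigma$. By Lemma~\ref{outer}(i), all $x^{(k)}$ lie within $\OO(p_0)$ of the solution $(\Diag(0,1),0,0)$. Thus $a=\gamma+\Delta Y=\gamma+\OO(p_0)$ and $\tau=1+\OO(p_0)$. Since $q>\sigma^{1/4}$, formula \eqref{mult} gives $p^{(k)}\ge p_0\sigma^{k/4}$ when $p_0$ is small. Consequently
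\begin{equation}\label{ratio}
p^2\ge p_0^{-1/2}\sqrt\mu .
\end{equation}
By \eqref{slack}, each scalar slack equals $\varsigma:=t+\Delta w=\mu_{k-1}/w$. We also have $s_{22}=t+\Delta\tau$ and $\Delta\tau=-2\Delta w+\OO(\sqrt\mu)$. Hence \eqref{block} gives
\begin{equation}\label{vs}
\varsigma=ap^2/\tau^2+3\Delta w+\OO(\sqrt\mu).
\end{equation}
Suppose that $w^{(k-1)}\le\sqrt{\mu_{k-1}}$. Then $\Delta w\ge-\sqrt{\mu_{k-1}}$. For small $p_0$, \eqref{ratio} and \eqref{vs} give $\varsigma\ge\sqrt{\mu_k}/\sigma$, which means that $w^{(k)}\le\sqrt{\mu_k}$. This completes the induction.

It follows that $\varsigma\asymp p^2$. Moreover, $p$, $Y$ and $\tau-1$ are negligible, so $p\asymp q^k$ by \eqref{mult}. By evenness, $\nabla^2\eta_{k-1}(\lambda^{(k)})$ is diagonal. By \eqref{zeta}, its $yy$-entry is
\[
\frac{2w}{w+\varsigma}\asymp\frac\mu{p^4}\asymp\mu^\theta .
\]
Its $tt$-entry tends to $1$, because the matrix block of $x^{(k)}-s^{(k)}$ tends to $\Diag(-\gamma,1)$. This proves (ii). \qed

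\end{document}
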